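\documentclass[11pt]{amsart}
\usepackage{natbib,fullpage,amsmath,amssymb}

\newcommand{\mG}{\mathbb{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\title[]{The Likelihood of an Informative Sample Drawn without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample likelihood treats an informative survey sample as independent draws from a weighted distribution. We find the limit of the ratio of the true likelihood to the sample likelihood as the sample size grows, at vanishing and at positive sampling fractions. It is the density ratio of two limit laws of the empirical process. If the data reveal the design variables only through noise, this holds for every fixed-size design with a bounded design effect. The sample is then contiguous to an independent one, and the two merge in total variation exactly when sample means obey the with-replacement central limit theorem. When the size measures are themselves recorded, we obtain the ratio for systematic, rejective and Sampford sampling. At sampling fraction $f$ the limiting distance from independence is of order $f^2$ for the last two designs and exponentially small in $1/f$ for the first. At vanishing fractions Till\'e's scheme gives an asymptotically independent sample, but the generalised Midzuno scheme does not. Limit theorems for independent data, including Wilks' theorem for the conditional empirical likelihood, can thus be transferred to dependent designs.
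\end{abstract}

\maketitle

\section{Introduction}

Statistical models are often fitted to survey data in which the chance of selecting a unit is related to its response. A sampled observation then follows a weighted version of the population distribution. The product of the weighted densities is the \emph{sample likelihood} of \citet{PKR}. It needs little information about the design, and it underlies the conditional empirical likelihood of \citet{CH} and \citet{CHR}.

The product is exact under Poisson sampling. Most surveys, however, have a fixed size and are drawn without replacement. For several such designs \citet{PKR} show that the observations become independent when the population size $N$ grows and the sample size $n$ stays fixed. On this basis Chaudhuri and Handcock propose the product as a surrogate for the true likelihood. Large sample inference needs $n$ to grow, and their limit theorem is stated for $N$ independent terms. How far the surrogate is from the likelihood of a large dependent sample is left open.

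Results for growing $n$ concern particular statistics. \citet{BBC12,BBC18} treat the empirical distribution function and the maximum sample likelihood estimator. \citet{BLR} and \citet{HW} prove functional limit theorems for weighted empirical processes, given a central limit theorem for the design. Recent Bayesian theory for informative samples assumes Poisson sampling \citep{MKC}, and the efficiency theory of \citet{CM} for dependent designs concerns non-informative ones. We know of no approximation to the joint density of a large informative sample under these designs.

In this article we give one. The ratio of the true likelihood to the sample likelihood converges to
\[
\frac{d(\text{limit law of the empirical process under the design})}{d(\text{limit law of the empirical process under independence})},
\]
evaluated at the empirical process. This is a local limit theorem for the whole sample. It says that the dependence acts only through the root-$n$ fluctuations of sample means. Every rate of convergence and every asymptotic expansion proved for a symmetric statistic of independent data therefore holds for the survey sample.

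We prove this in two settings. In the first the design variables are masked. The design may then be arbitrary, apart from one bound involving second-order inclusion probabilities (Theorem \ref{thm:masked}). In the second the size measures are part of the data. Here the main case is systematic sampling with probability proportional to size, from a list in random order \citep{HR}. Given the list, this design uses a single random number. Nevertheless, at small sampling fractions its sample is much closer to independence than a maximum entropy sample (Theorems \ref{thm:sys} and \ref{thm:rej}).

Our method builds on the theory of permutation mixtures. \citet{HNW} bound the $\chi^2$ distance between a shuffled sample of independent variables and an i.i.d.\ sample, and \citet{LH} sharpen the bound. Lemma \ref{lem:per} adapts their complex Gaussian argument. Chaos expansions of permanents and a related contiguity theorem appear in \citet{HLP}. In those papers the observations are independent before they are shuffled. We allow them to be driven by latent variables with almost arbitrary dependence, identify the likelihood ratio, and construct such variables for systematic sampling.

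We start with the framework and the general result. We then treat recorded sizes and draw the consequences for estimation. We end with the three schemes in the election study of \citet{CH}. All proofs are in the appendix.

\section{Model and Design Specification}

\subsection{Basic Assumptions and Notations}
The population consists of $N$ i.i.d.\ pairs $(V_i,D_i)$ with values in standard Borel spaces. The variables $V_i$ have law $F^0$ and are recorded for sampled units. The $D_i$ are the design variables. The size $W_i\in(0,b]$ is a function of $D_i$. We put $m=EW_1$ and $T=\sum_{i=1}^NW_i$, and write $Ph=\int h\,dP$.

The sample $\mS$ has fixed size $n$. It is drawn by a design that depends on the population only through $D_1,\ldots,D_N$, with inclusion probabilities $\pi_i=nW_i/T$. Throughout,
\[
n\to\infty,\qquad n/N\to f\in[0,m/b).
\]
Hence $\max_i\pi_i$ is bounded away from one, except on an event of vanishing probability. On that event the design may be defined in any way.

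\subsection{The sample likelihood and the true likelihood}
Up to scale, the limiting conditional visibility is $\nu(v)=E[W_1\mid V_1=v]$. The sample distribution is
\[
P(dv)=\nu(v)F^0(dv)/m,
\]
and the sample likelihood is the density of $P^n$.

Let $Q_n$ be the true law of the $n$ sampled values of $V$, listed in uniformly random order. It averages over both the population and the design. The labels, the order of the list and the total $T$ are not part of the data. Let $\Lambda_n$ be the density with respect to $P^n$ of the absolutely continuous part of $Q_n$. Thus $\Lambda_n$ is the true likelihood divided by the sample likelihood.

Let $H=\{h\in L^2(P):Ph=0\}$, and define the empirical process
\[
\mG_nh=n^{-1/2}\sum_{i\in\mS}h(V_i),\qquad h\in H.
\]
Convergence of processes, written $\Rightarrow$, is in the sense of finite-dimensional distributions. We write $\mathcal N(\xi,\Sigma)$ for the law of the Gaussian process on $H$ with mean $\langle\xi,h\rangle$ and covariance $\langle h,\Sigma h'\rangle$. Under $P^n$ we have $\mG_n\Rightarrow\mG$, where $\mG$ has law $\Gamma_0=\mathcal N(0,I)$.

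\begin{definition}
Let $\Gamma$ be a law equivalent to $\Gamma_0$, with density $\Lambda=d\Gamma/d\Gamma_0$. We write $Q_n\rightsquigarrow\Gamma$ if
\[
(\Lambda_n,\mG_n)\Rightarrow(\Lambda(\mG),\mG)\qquad\text{under }P^n.
\]
\end{definition}

This property is much stronger than a central limit theorem, as the next lemma shows.

\begin{lemma}\label{lem:lecam}
Suppose $Q_n\rightsquigarrow\Gamma$. Then the following hold.
\begin{enumerate}
\item $Q_n$ and $P^n$ are mutually contiguous.
\item $\tv(Q_n,P^n)\to\tv(\Gamma,\Gamma_0)$.
\item Let $R_n$ be vector-valued statistics with $(R_n,\mG_n)\Rightarrow(R,\mG)$ under $P^n$. Under $Q_n$ the pair converges to the law in which $\mG$ has distribution $\Gamma$ and the conditional distribution of $R$ given $\mG$ is unchanged.
\end{enumerate}
\end{lemma}

\section{A characterisation of the true likelihood}

\subsection{General Result}
Fix a probability law $q(z,v)\mu(dz)P(dv)$ for a pair $(Z,V)$, with marginals $\mu$ and $P$. We make the following assumptions.

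\begin{list}{}{}
\item[A.1.] For each $n$ there are latent variables $Z_1,\ldots,Z_n$ given which the sampled values are, up to order, independent with $P$-densities $q(Z_1,\cdot),\ldots,q(Z_n,\cdot)$.
\item[A.2.] $q\in L^2(\mu\otimes P)$, and no non-constant function of $V$ is almost surely equal to a function of $Z$.
\item[A.3.] For each $\epsilon>0$ there are a constant $C$ and events $E_n$, with $\liminf\Pr(E_n)\ge1-\epsilon$, such that
\[
E\Big[\one_{E_n}\Big\{\sum_{j=1}^n\phi(Z_j)\Big\}^2\Big]\le Cn\,\mu\phi^2\qquad\text{whenever }\mu\phi=0 .
\]
\end{list}
Nothing beyond A.3 is assumed about the dependence among the $Z_j$. Let $A$ be the symmetric operator on $H$ with $\langle h,Ah\rangle=E\big[E\{h(V)\mid Z\}^2\big]$.

\begin{theorem}\label{thm:gen}
Suppose A.1--A.3 hold.
\begin{enumerate}
\item Every subsequence has a further subsequence along which $Q_n\rightsquigarrow\Gamma$, where $\Gamma$ is a mixture over $\xi\in H$ of the laws $\mathcal N(\xi,I-A)$. In particular, $Q_n$ and $P^n$ are mutually contiguous.
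\item If $\mG_nh$ converges in law under $Q_n$ for every bounded $h\in H$, then $Q_n\rightsquigarrow\Gamma$ along the whole sequence, and these limits are the marginals of $\Gamma$.
\item $\tv(Q_n,P^n)\to0$ if and only if $\mG_nh\Rightarrow N(0,Ph^2)$ under $Q_n$ for every bounded $h\in H$.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary designs with masked design variables}
The simplest latent variables are the design variables of the sampled units.

\begin{assumption}[Masking]\label{ass:mask}
The law of $(D_1,V_1)$, reweighted by $W_1/m$, has a density $q$ with respect to the product of its marginals and satisfies A.2.
\end{assumption}

This holds if $D_1$ takes finitely many values and the conditional laws of $V_1$ are mutually absolutely continuous. It also holds if $(D_1,V_1)$ is a non-singular normal vector and the sizes are bounded away from zero.

\begin{assumption}[Bounded design effect]\label{ass:deff}
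There is a constant $C$ such that, with probability tending to one, the design variance of $\sum_{i\in\mS}\phi_i$ is at most $C\sum_{i=1}^N\pi_i\phi_i^2$ for all real $\phi_1,\ldots,\phi_N$.
\end{assumption}

By the Sen--Yates--Grundy formula, this holds with $C=2$ whenever $\pi_{ij}\le\pi_i\pi_j$ for all $i\ne j$. It therefore permits arbitrarily fine stratification on the design variables. It also permits clusters of a fixed size drawn by such a design.

\begin{theorem}\label{thm:masked}
Under Assumptions \ref{ass:mask} and \ref{ass:deff}, all conclusions of Theorem \ref{thm:gen} hold.
\end{theorem}

Low-order inclusion probabilities do not determine asymptotic normality \citep{Chen}, and we do not claim that $\Gamma$ is Gaussian. Under masking they do control the likelihood: the logarithms of the true likelihood and of the sample likelihood differ by $O_p(1)$.

Some masking is needed for a result on all designs. If $f=0$ and the design stratifies on a recorded variable, the stratum counts fluctuate by $o_p(\sqrt n)$ and contiguity fails.

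\section{Designs with recorded sizes}\label{sec:obs}

We now suppose that $D_i=W_i$ is a component of $V_i$ and is not constant. Then $\nu=W$ and Assumption \ref{ass:mask} fails. The conditional law of $V$ given $W$ is arbitrary.

\subsection{Systematic sampling}
Lay the units end to end, in the order of their labels, as half-open intervals of lengths $W_1,\ldots,W_N$. Put $L=T/n$ and draw $U$ uniformly from $[0,1)$. The sample consists of the units that cover the points $(U+j)L$, $0\le j<n$. Since the population is i.i.d., permuting the list at random first would not change $Q_n$.

When $W_1$ has density $g$, let $u=\sum_{k\ge1}g^{*k}$ be its renewal density. Put $K_0=0$. For $0<f<m/(2b)$ let $K_f$ be the operator on $H$ whose quadratic form has the kernel
\begin{equation}\label{eq:K}
K_f(w,w')=\frac{2}{ww'}\int_0^w\!\!\int_0^{w'}\sum_{r\ge1}\big\{m\,u(rm/f-s-t)-1\big\}\,dt\,ds .
\end{equation}
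Here $w$ and $w'$ are the size components of two observations.

\begin{theorem}\label{thm:sys}
Suppose that $W_1$ has a bounded density and that $f<m/(2b)$. Under systematic sampling,
\[
Q_n\rightsquigarrow\mathcal N(0,I+K_f).
\]
If $f=0$, then $\tv(Q_n,P^n)\to0$. If $f>0$, then $\lim\tv(Q_n,P^n)\le Ce^{-c/f}$, where $C,c>0$ depend only on $b$ and the law of $W_1$.
\end{theorem}

The condition on $f$ keeps the inclusion probabilities below one half. The proof pairs adjacent units and conditions on the total size of each pair. These totals and $U$ decide which pairs are hit. The way in which each total is split stays hidden, and this supplies the masking that Theorem \ref{thm:gen} requires.

\subsection{Rejective and Sampford sampling}
By rejective sampling we mean the design of maximum entropy with size $n$ and inclusion probabilities $\pi_i$ \citep{Hajek}. Let $e\in H$ be the size, standardised under $P$, and put
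\[
\rho=\frac{\Var_P(fW/m)}{1-P(fW/m)}\in[0,1).
\]

\begin{theorem}\label{thm:rej}
Under rejective or Sampford sampling, $Q_n\rightsquigarrow\mathcal N(0,I-\rho\,e\otimes e)$. Explicitly,
\[
\log\Lambda_n=-\frac12\log(1-\rho)-\frac{\rho}{2(1-\rho)}(\mG_ne)^2+o_p(1).
\]
Hence $\tv(Q_n,P^n)\to0$ if and only if $n/N\to0$.
\end{theorem}

The limiting distance is that between $N(0,1-\rho)$ and $N(0,1)$. For small $f$ it is asymptotic to $0.2419\ldots\times\rho$, and so is of exact order $f^2$. The asymptotic independence found by \citet{PKR} for fixed $n$ thus persists, for the whole sample, precisely in the range $n=o(N)$.

\section{Asymptotic properties of estimators}

Let $\theta_0\in\mathbb R^p$ solve $F^0\psi_\theta=0$, and suppose that $\nu$ is known up to scale. The conditional empirical likelihood of \citet{CH} maximises $\prod_i\nu_iw_i/(\sum_i\nu_iw_i)^n$ over weights $w_i$ with $\sum_iw_i\psi_\theta(V_i)=0$, where $\nu_i=\nu(V_i)$. Let $L_{CE}(\theta)$ be the logarithm of the maximum. Reparametrising by $\nu_iw_i/\sum_j\nu_jw_j$ shows that it is the ordinary empirical log-likelihood for $\psi_\theta/\nu$.

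Suppose that $\psi_\theta/\nu$ satisfies, under $P$, the conditions of \citet[Theorems 1 and 2]{QL}, and let $\hat\theta_{CE}$ be their local maximiser. At $\theta_0$ put
\[
J=P(\partial_\theta\psi/\nu),\quad\Omega=P(\psi\psi^T/\nu^2),\quad\Sigma=(J^T\Omega^{-1}J)^{-1},\quad h=-\Sigma^{1/2}J^T\Omega^{-1}\psi/\nu .
\]
The components of $h$ are orthonormal in $H$. Qin and Lawless show that, under $P^n$,
\begin{equation}\label{eq:QL}
\sqrt n(\hat\theta_{CE}-\theta_0)=\Sigma^{1/2}\mG_nh+o_p(1),\qquad
2\{L_{CE}(\hat\theta_{CE})-L_{CE}(\theta_0)\}=|\mG_nh|^2+o_p(1).
\end{equation}

\begin{corollary}\label{cor:est}
In the setting of Theorem \ref{thm:masked}, \ref{thm:sys} or \ref{thm:rej}, the following hold for statistics $R_n$ of the unordered sample.
\begin{enumerate}
\item $R_n$ is $o_p(1)$, or $O_p(1)$, under the design if and only if it is so under $P^n$. In particular, the empirical process is asymptotically equicontinuous on every $P$-Donsker class.
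\item If $(R_n,\mG_n)\Rightarrow(R,\mG)$ under $P^n$ with $R$ independent of $\mG$, then $R_n\Rightarrow R$ under the design.
\item The expansions \eqref{eq:QL} hold under the design. If $Q_n\rightsquigarrow\mathcal N(0,I+K)$, the likelihood ratio statistic converges to $\sum_{i=1}^p(1+\kappa_i)\chi^2_{1,i}$, with independent $\chi^2_1$ variables and with $\kappa_i$ the eigenvalues of the matrix $(\langle h_i,Kh_j\rangle)$. For $K=0$ the limit is $\chi^2_p$.
\end{enumerate}
\end{corollary}

Part (2) covers local statistics such as a standardised kernel estimate at a point. Their limit laws carry no design effect. Part (1) also restricts variance estimation. A statistic that converges to a constant under one of these designs converges to the same constant under every other with the same $P$. So no single function of the unordered sample estimates an asymptotic variance consistently under two designs for which that variance differs.

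\section{Illustration with the Till\'e, Midzuno and systematic schemes}

\citet{CH} illustrate their method with three schemes, one of which is systematic sampling. We now treat the other two, in the setting of Section \ref{sec:obs}.

For real $y\in[n,N]$, define $t_y\in[\min_i\pi_i,1]$ by $\sum_i\min(1,\pi_i/t_y)=y$, and put $\pi_i(y)=\min(1,\pi_i/t_y)$. The scheme of \citet{Tille} starts from the whole population. It passes from $k+1$ units to $k$ by removing the remaining unit $i$ with probability
\[
r_{ki}=1-\pi_i(k)/\pi_i(k+1),
\]
and stops when $n$ units are left. These probabilities sum to one over the remaining units. The generalised Midzuno scheme runs the same procedure with the probabilities $1-\pi_i$, and takes the $n$ removed units as the sample \citep{DT}.

Let $\CP$ denote Poisson sampling with probabilities $\pi_i$, conditioned to have size $n$.

\begin{theorem}\label{thm:trio}\leavevmode
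\begin{enumerate}
\item For any sequence of finite populations with $n\to\infty$ and $\max_i\pi_i$ bounded away from one,
\[
\KL(\text{Till\'e}\,\|\,\CP)\le-\log(1-\max_i\pi_i)+o(1).
\]
Consequently, under Till\'e's scheme $Q_n$ is contiguous to $P^n$, and $\tv(Q_n,P^n)\to0$ if $f=0$.
\item Under the generalised Midzuno scheme with $f=0$, $\liminf\tv(Q_n,P^n)>0$.
\end{enumerate}
\end{theorem}

Chaudhuri and Handcock rank systematic sampling as by far the most dependent of the three schemes. That describes the inclusion indicators given the list. The likelihood concerns the law of the data under the superpopulation, and there the ranking changes. At vanishing sampling fractions the sample likelihood is asymptotically exact for the Till\'e and systematic schemes, and only the Midzuno scheme fails. Their simulation fixes one population and takes $n=40$, so it is not a test of these limits.

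Our results assume bounded sizes. Theorem \ref{thm:sys} does not cover a list sorted by size or inclusion probabilities above one half. We have not identified the limit of $\Lambda_n$ with recorded sizes for the Midzuno scheme, or for Till\'e's scheme when $f>0$.

\appendix
\section{Proofs}

We use Le Cam's first and third lemmas \citep[Chapter 6]{vdV}, the martingale central limit theorem \citep[Corollary 3.1]{HH}, and the following facts.

\begin{list}{}{}
\item[F.1.] For a symmetric $a\in H^{\otimes k}$ let $U_n(a)=n^{-k/2}\sum a(V_{i_1},\ldots,V_{i_k})$, summed over ordered tuples of distinct indices. Under $P^n$, any finite family of such statistics converges jointly to the multiple Wiener integrals $I_k(a)$ of $\mG$ \citep{DM}. These satisfy $EI_k(a)^2=k!\|a\|^2$ and $E[I_k(a)\exp(\mG h-\|h\|^2/2)]=\langle a,h^{\otimes k}\rangle$.
\item[F.2.] If $\xi\in H$ and $A$ is symmetric and Hilbert--Schmidt with operator norm $\|A\|<1$, then $\mathcal N(\xi,I-A)$ is equivalent to $\Gamma_0$ (the Feldman--H\'ajek theorem).
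\item[F.3.] The renewal density of a bounded density with bounded support and mean $m$ satisfies $|u(y)-1/m|\le Ce^{-cy}$ for $y\ge0$ \citep[Theorem VII.2.10]{Asm}.
\item[F.4.] Standardised sums of i.i.d.\ bounded variables with a bounded density have densities that converge uniformly to the normal density \citep[Chapter VII]{Petrov}. A sum of independent Bernoulli variables with integer mean and variance $\sigma^2\to\infty$ equals its mean with probability $\{1+o(1)\}(2\pi\sigma^2)^{-1/2}$ \citep{Hajek}.
\end{list}

\noindent{\bf Proof of Lemma \ref{lem:lecam}}
\begin{proof}
The limit $\Lambda(\mG)$ is positive and has mean one, so Le Cam's first lemma gives (1). Statement (2) follows from $\tv(Q_n,P^n)=P^n(1-\Lambda_n)_+$. For (3), note that $\Lambda$ depends on countably many coordinates. In any subsequential limit of $(R_n,\mG_n,\Lambda_n)$ the last entry equals $\Lambda(\mG)$. So the triple converges, and Le Cam's third lemma applies.
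\end{proof}

For $\gamma_1,\ldots,\gamma_n\in H$, put
\[
\xi_n=n^{-1/2}\sum_j\gamma_j,\qquad A_n=n^{-1}\sum_j\gamma_j\otimes\gamma_j,\qquad
\ell_n=\frac1{n!}\sum_\tau\prod_{j=1}^n\{1+\gamma_j(V_{\tau(j)})\},
\]
where $\tau$ runs over permutations. Let $\odot$ be the symmetrised tensor product, so that $\|a\odot a'\|\le\|a\|\|a'\|$. Expanding the product gives $\ell_n=\sum_{k=0}^n\ell_{n,k}$, where
\begin{equation}\label{eq:hoeff}
\ell_{n,k}=\frac{n^k(n-k)!}{n!}\,U_n(a_{n,k}),\qquad
a_{n,k}=n^{-k/2}\sum_{j_1<\cdots<j_k}\gamma_{j_1}\odot\cdots\odot\gamma_{j_k}.
\end{equation}
The $\ell_{n,k}$ are orthogonal under $P^n$. The next bound is due to \citet{HNW} when $\xi_n=0$ and $r=1$.

\begin{lemma}\label{lem:per}
If $r>0$ and $\beta=r^2\|A_n\|<1$, then
\[
\sum_{k=0}^nr^{2k}P^n\ell_{n,k}^2\le\exp\Big\{\frac{r^2(\|\xi_n\|^2+\tr A_n)}{1-\beta}\Big\}.
\]
\end{lemma}
\begin{proof}
The left side is $P^n\ell_n^2$ with each $\gamma_j$ replaced by $r\gamma_j$. It equals $\operatorname{per}(M)/n!$, where $M$ is the Gram matrix of the functions $1+r\gamma_j$. Let $\zeta$ be a circular complex normal vector with covariance $M$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M/n$. Then $n^{-1}\sum_j|\zeta_j|^2$ is a sum of independent exponential variables with means $\lambda_i$. Wick's formula and the inequality between the geometric and arithmetic means give
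\begin{equation}\label{eq:wick}
\frac{\operatorname{per}(M)}{n!}=\frac{E\prod_j|\zeta_j|^2}{n!}\le\frac{E(n^{-1}\sum_j|\zeta_j|^2)^n}{n!}=\sum_{k_1+k_2+\cdots=n}\prod_i\lambda_i^{k_i}.
\end{equation}
The non-zero $\lambda_i$ are the non-zero eigenvalues of $n^{-1}\sum_j(1+r\gamma_j)^{\otimes2}$ on $\mathbb R\oplus H$. At a unit vector $(x,h)$ its quadratic form is
\[
x^2+2rxn^{-1/2}\langle\xi_n,h\rangle+r^2\langle h,A_nh\rangle\le1+2rn^{-1/2}\|\xi_n\|\|h\|-(1-\beta)\|h\|^2 .
\]
Hence $1\le\lambda_1\le1+r^2\|\xi_n\|^2/\{n(1-\beta)\}$. By interlacing, $\lambda_{i+1}$ is at most the $i$th eigenvalue of $r^2A_n$. So \eqref{eq:wick} is at most $\lambda_1^n\prod_{i\ge2}(1-\lambda_i)^{-1}$. Finally, use $-\log(1-\lambda)\le\lambda/(1-\beta)$ for $0\le\lambda\le\beta$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:gen}}
\begin{proof}
Put $\gamma(z)=q(z,\cdot)-1$ and $\gamma_j=\gamma(Z_j)$. Then $\mu\gamma=0$, $\mu\|\gamma\|^2<\infty$ and $A=\mu(\gamma\otimes\gamma)$. Thus $A$ has finite trace and attains its norm, which is at most one. An eigenfunction with eigenvalue one would satisfy $h(V)=E\{h(V)\mid Z\}$, contrary to A.2. So $\|A\|<1$. By A.1, $\Lambda_n=E_Z\ell_n$, where $E_Z$ averages over the latent variables with the arguments of $\ell_n$ held fixed.

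\emph{Step 1: the latent sums.} Summing over coordinates extends A.3 to functions with values in a separable Hilbert space. Apply it to $\gamma$, and to the projections of $\gamma$ on the tails of an orthonormal basis. This shows that $\xi_n$ is tight in $H$.

For $\eta>0$ we have $n\mu(\|\gamma\|^2>\eta n)\to0$. Applying A.3 to the centred indicator of this set gives $\max_j\|\gamma_j\|^2=o_p(n)$. Also, $n^{-1}\mu(\|\gamma\|^4\one\{\|\gamma\|^2\le n\})\to0$ by dominated convergence. Applying A.3 to the centred truncations of $\gamma\otimes\gamma$ and $\|\gamma\|^2$ therefore gives $A_n\to A$ in Hilbert--Schmidt norm and $\tr A_n\to\tr A$, in probability. Pass to a subsequence along which $\xi_n$ converges in law to some $\xi$.

\emph{Step 2: terms of fixed degree.} Let $s_l=n^{-l/2}\sum_j\gamma_j^{\otimes l}$. The product $\odot$ is commutative, so as formal series
\[
\sum_ka_{n,k}=\prod_j(1+n^{-1/2}\gamma_j)=\exp\Big\{\sum_{l\ge1}(-1)^{l-1}s_l/l\Big\}.
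\]
Hence $a_{n,k}$ is a fixed polynomial in $s_1,\ldots,s_k$. Here $s_1=\xi_n$, $s_2=A_n$, and for $l\ge3$,
\[
\|s_l\|\le\big(n^{-1}\max_j\|\gamma_j\|^2\big)^{l/2-1}\tr A_n=o_p(1).
\]
So $a_{n,k}$ converges in law, jointly with $\xi_n$, to the term $a_k(\xi)$ of degree $k$ in $\exp(\xi-A/2)$. Note that
\begin{equation}\label{eq:gf}
\sum_k\langle a_k(\xi),h^{\otimes k}\rangle=\exp\{\langle\xi,h\rangle-\langle h,Ah\rangle/2\}.
\end{equation}

Let $R$ be a continuity point of the law of $\|\xi\|$, and define
\[
B_n=\big\{\|\xi_n\|\le R,\ \tr A_n\le\tr A+1,\ \|A_n\|\le(1+\|A\|)/2\big\},\qquad\Lambda_n^R=E_Z[\one_{B_n}\ell_n].
\]
On $B_n$ the norm of $a_{n,k}$ is bounded uniformly in $n$, because $\|s_l\|\le(\tr A_n)^{l/2}$ for $l\ge2$. Skorokhod's representation and dominated convergence give, in norm,
\[
E_Z[\one_{B_n}a_{n,k}]\to\bar a_k=E[\one\{\|\xi\|\le R\}a_k(\xi)].
\]

\emph{Step 3: summing the expansion.} Choose $r>1$ with $r^2(1+\|A\|)/2<1$. By Lemma \ref{lem:per} and Jensen's inequality, the terms of $\Lambda_n^R$ of degree above $k$ have total second moment at most $C_Rr^{-2k}$, uniformly in $n$. By Fatou's lemma the same is true of $\Lambda^R=\sum_kI_k(\bar a_k)$. Now \eqref{eq:hoeff} and F.1 yield $(\Lambda_n^R,\mG_n)\Rightarrow(\Lambda^R,\mG)$ under $P^n$. By F.1 and \eqref{eq:gf},
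\[
E[\Lambda^R\exp(\mG h)]=E\big[\one\{\|\xi\|\le R\}\exp\{\langle\xi,h\rangle+\langle h,(I-A)h\rangle/2\}\big].
\]
Laplace transforms determine finite signed measures. So $\Lambda^R$ is the $\Gamma_0$-density of the mixture $E[\one\{\|\xi\|\le R\}\mathcal N(\xi,I-A)]$.

As $R\to\infty$, $\Lambda^R$ increases to the density of $\Gamma=E\,\mathcal N(\xi,I-A)$. This law is equivalent to $\Gamma_0$ by F.2. Moreover,
\[
P^n|\Lambda_n-\Lambda_n^R|=\Pr(B_n^c)\to\Pr(\|\xi\|>R).
\]
Letting $R\to\infty$ proves $Q_n\rightsquigarrow\Gamma$ along the subsequence. Contiguity can be checked along subsequences, so (1) follows from Lemma \ref{lem:lecam}.

By the same lemma, $\mG_n$ has limit law $\Gamma$ under $Q_n$ along the subsequence. Under the hypothesis of (2), all such $\Gamma$ have the same marginals at bounded $h$. They therefore agree on the coordinates in an orthonormal basis of bounded functions. These coordinates determine a law that is absolutely continuous with respect to $\Gamma_0$, which proves (2). Sufficiency in (3) is the case $\Gamma=\Gamma_0$. Necessity follows from the central limit theorem under $P^n$.
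\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:masked}}
\begin{proof}
Let the $Z_j$ be the design variables of the sampled units. Reweighting by $W_1/m$ does not change the law of $V_1$ given $D_1$, so A.1 holds. Condition A.2 is assumed.

Let $E_n$ be the event that $T\ge Nm/2$, that the design has the stated inclusion probabilities, and that the bound in Assumption \ref{ass:deff} holds. If $\mu\phi=0$, then $E[W_1\phi(D_1)]=0$. Therefore
\begin{align*}
E\Big[\one_{E_n}\Big\{\sum_{i\in\mS}\phi(D_i)\Big\}^2\Big]
&\le E\Big[\one_{E_n}\Big\{C\sum_i\pi_i\phi(D_i)^2+\Big(\sum_i\pi_i\phi(D_i)\Big)^2\Big\}\Big]\\
&\le\Big(2C+\frac{4nb}{Nm}\Big)n\,\mu\phi^2 .
\end{align*}
This is A.3.
\end{proof}

In the remaining proofs the design depends only on the sizes. Given the sampled sizes, the other recorded variables have the same law under $Q_n$ and $P^n$. So $\Lambda_n$ is a function of the sizes, and we may take $V=W$.

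\medskip
\noindent{\bf Proof of Theorem \ref{thm:sys}}
\begin{proof}
\emph{Step 1: latent variables.} Pair the units as $(1,2),(3,4),\ldots$. The event $L\ge2b$ has probability tending to one, and on it each pair contains at most one sampling point. We condition on it, which changes $Q_n$ by $o(1)$ in total variation.

If $N$ is odd, we also condition on unit $N$ not being sampled. This does not change $Q_n$. Indeed, since $T=nL$, the joint law of the sizes and inclusion indicators is invariant under cyclic shifts. Hence the event has probability $1-n/N$ given the unordered sample. The two events together have probability at least $1/3$ for large $N$. So it will suffice to check A.3 without conditioning, for the points that fall in pairs.

Let $Z_j=(l,t)$, where $l$ is the total size of the pair containing the $j$th point and $t$ is the distance of that point from the start of the pair. Put $g_2=g*g$. Condition on $U$, on all pair totals and, for odd $N$, on $W_N$. These determine the two events above. The pairs are then split independently, and the first size in a pair has density $g(x)g(l-x)/g_2(l)$. Thus A.1 holds with $P(dw)=wg(w)\,dw/m$ and
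\[
\mu(dl,dt)=\frac{g_2(l)}{2m}\one\{0<t<l\}\,dl\,dt,\qquad
q(l,t;w)=\frac{m\,g(l-w)}{w\,g_2(l)}\big(\one\{t<w\}+\one\{l-t<w\}\big).
\]
The square of the last factor has integral at most $4w$ in $t$. Hence
\[
\iint q^2\,d\mu\,dP\le2\iint\frac{g(w)g(l-w)^2}{g_2(l)}\,dw\,dl\le4b\sup g .
\]
Suppose $h(W)=k(Z)$ almost surely. For almost every pair of sizes $(x,y)$ we then have $h(x)=k(x+y,t)$ for almost every $t<x$. By symmetry, $h(y)=k(x+y,t)$ for almost every $t<y$. So $h(x)=h(y)$, and $h$ is constant. This proves A.2.

\emph{Step 2: a fixed spacing.} Let $L\ge2b$ be non-random for the moment. Consider a run of items, which may be units or pairs, with i.i.d.\ lengths $l_k$. In this step $m$ and $u$ refer to the items. Let $Y_k$ be the distance from the end of item $k$ to the next sampling point. Then $Y_0$ is uniform on $[0,L)$ and $Y_k=(Y_{k-1}-l_k)\bmod L$, so the chain is stationary. We use the martingale approximation of \citet{GL}.

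Let $F_k=F(Y_{k-1},l_k)$ be square integrable with mean zero. Put $z(y)=EF(y,l_1)$ on $[0,L)$ and $z=0$ elsewhere, so that $\int z=0$. Let $a\in\{c/2,c\}$, with $c$ from F.3, and put $B=\int|z(y)|e^{ay}dy$. Then
\[
|u*z(y)|=\Big|\int_0^y\Big\{u(y-s)-\frac1m\Big\}z(s)\,ds-\frac1m\int_y^\infty z(s)\,ds\Big|\le CBe^{-ay}.
\]
The function $\tilde z=z+u*z$ solves $\tilde z(y)=z(y)+E\tilde z(y-l_1)$. Hence $\chi(y)=\sum_{r\ge0}\tilde z(y+rL)$ satisfies, on $[0,L)$,
\begin{equation}\label{eq:chi}
\chi(y)=z(y)+E\chi\{(y-l_1)\bmod L\},\qquad|\chi(y)|\le|z(y)|+CBe^{-ay}.
\end{equation}
It follows that $\Delta_k=F_k+\chi(Y_k)-\chi(Y_{k-1})$ is a stationary sequence of martingale differences, and that $E\chi(Y_0)^2\le C(EF_1^2+B^2/L)$. So for $M\ge1$,
\begin{equation}\label{eq:var}
E\Big(\sum_{k\le M}F_k\Big)^2\le CM(EF_1^2+B^2/L),
\end{equation}
with $C$ not depending on $L$. If $F$ vanishes for $y>2b$, then $B^2\le C\int z^2\le CL\,EF_1^2$, and the right side is at most $CM\,EF_1^2$.

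\emph{Step 3: the random spacing, and A.3.} Return to $L=T/n$, and consider a run of consecutive units that omits a positive fraction of the population. The phase $Y_0/L$ at its start is uniform and independent of all sizes. Let $T'$ be the total size of the run. Put
\[
X=(T-Nm)/\sqrt N,\qquad X'=(T'-ET')/\sqrt N,
\]
and let $\beta_N$ be the density of $X-X'$. By F.4, $\beta_N$ converges uniformly to a normal density $\beta$. Since $X-X'$ is independent of the run, any non-negative function $\Phi$ of the sizes in the run, its starting phase and $L$ satisfies
\begin{equation}\label{eq:dec}
E[\one\{|X|\le R\}\Phi]=\int_{-R}^RE_x[\Phi\,\beta_N(x-X')]\,dx .
\end{equation}
Here $E_x$ refers to the fixed spacing $L=(Nm+x\sqrt N)/n$, which exceeds $2b$ for large $N$.

Let $\mu\phi=0$. Split the pairs into two runs of nearly equal length, and take $F(y,l)=\phi(l,y)\one\{y<l\}$. Then $E_xF_1=0$ and $E_xF_1^2=2m\,\mu\phi^2/L$. By \eqref{eq:var} and \eqref{eq:dec}, the sum over each run has second moment at most $C_Rn\,\mu\phi^2$ on $\{|X|\le R\}$. As $X$ is tight, A.3 follows.

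\emph{Step 4: the limit of $\mG_n$.} Let $h\in H$ be bounded. Take the units as items and $F(y,w)=h(w)\one\{y<w\}$, so that $z(y)=\int_y^bhg$. Fix $\alpha\in(0,1/2)$ and consider the first $N'=\lfloor(1-\alpha)N\rfloor$ units. We begin with non-random spacings such that $nL/(Nm)\to1$.

By \eqref{eq:chi}, $|\chi(y)|\le Ce^{-cy}$. Hence $|\Delta_k|\le C\exp(-cY_{k-1})$. The conditional variance of $\Delta_k$, and its conditional covariance with $W_k$, thus have the form $v(Y_{k-1})$ with $|v(y)|\le Ce^{-cy}$. Apply \eqref{eq:var}, with $a=c/2$, to the centred function $v(y)-m^{-1}(\int v)\one\{y<w\}$. Its sum over the run is $O_p(\sqrt n)$. The run contains $T'/L+O(1)=N'm/L+o_p(n)$ sampled units. Therefore
\begin{equation}\label{eq:lln}
\sum_{k\le N'}v(Y_{k-1})=N'Ev(Y_0)+o_p(n).
\end{equation}

We compute the two expectations. Each of $Y_0$ and $Y_1$ is independent of $W_1$, so
\[
E\{\Delta_1(W_1-m)\}=E\{F_1(W_1-m)\}=(m/L)P(hW).
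\]
By stationarity, $E\Delta_1^2=EF_1^2+2E\{F_1\chi(Y_1)\}$, and
\[
E\{F_1\chi(Y_1)\}=\frac1L\int_0^bz(s)\chi(L-s)\,ds
=\frac1L\iint z(s)z(t)\sum_{r\ge1}\Big\{u(rL-s-t)-\frac1m\Big\}\,dt\,ds .
\]
The double integral is continuous in $L$, because $z*z$ is continuous, and it tends to zero as $L\to\infty$ by F.3. Since $z(s)=m\int\one\{s<w\}w^{-1}h(w)P(dw)$, comparison with \eqref{eq:K} gives
\[
(L/m)E\Delta_1^2\to\sigma^2=\langle h,(I+K_f)h\rangle .
\]

Put $S'=n^{-1/2}\sum_{k\le N'}F_k$. The martingale increments and $\chi$ are bounded. By \eqref{eq:lln} and the martingale central limit theorem, $(S',X')$ converges to a normal pair $(S_\alpha,X_\alpha)$ with $S_\alpha\sim N(0,(1-\alpha)\sigma^2)$. Its law is the same for all the spacings considered.

Now take the true spacing and a bounded continuous $\varphi\ge0$. By \eqref{eq:dec} and dominated convergence,
\[
E[\one\{|X|\le R\}\varphi(S')]\to\int_{-R}^RE[\varphi(S_\alpha)\beta(x-X_\alpha)]\,dx .
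\]
Letting $R\to\infty$ gives $S'\Rightarrow S_\alpha$. Apply \eqref{eq:var} and \eqref{eq:dec} to the remaining run, which omits at least half of the units. This gives
\[
\limsup E[\one\{|X|\le R\}(\mG_nh-S')^2]\le C_R\,\alpha,
\]
with $C_R$ not depending on $\alpha$. Letting $\alpha\to0$ and then $R\to\infty$, we obtain $\mG_nh\Rightarrow N(0,\sigma^2)$.

Theorem \ref{thm:gen}(2) now yields $Q_n\rightsquigarrow\mathcal N(0,I+K_f)$. By F.3, the kernel \eqref{eq:K} is bounded by $Ce^{-cm/f}$, and so is the Hilbert--Schmidt norm of $K_f$. If that norm is at most $1/2$, the Kullback--Leibler divergence from $\Gamma_0$ is
\[
\tfrac12\sum_i\{\kappa_i-\log(1+\kappa_i)\}\le\tfrac12\sum_i\kappa_i^2,
\]
where $\kappa_i$ are the eigenvalues of $K_f$. Pinsker's inequality and Lemma \ref{lem:lecam} then give the stated bound. If the norm exceeds $1/2$, the bound is trivial after enlarging $C$.
\end{proof}

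\noindent{\bf Proof of Theorem \ref{thm:rej}}
\begin{proof}
We first reduce to $\CP$, in the manner of \citet{Hajek} and \citet{Berger}. Let $p_N$ be the probability that Poisson sampling with probabilities $\pi_i$ has size $n$. Let $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$. Any design $p$ of size $n$ with inclusion probabilities $\pi_i$ satisfies
\begin{equation}\label{eq:KL}
\KL(p\,\|\,\CP)=E_p\log p(\mS)+\sum_i\mathsf H(\pi_i)+\log p_N .
\end{equation}
The density of Sampford's design with respect to $\CP$ is proportional to $\sum_{i\in\mS}(1-\pi_i)/\sum_i\pi_i(1-\pi_i)$. This ratio is bounded. It tends to one in $\CP$-probability, by Bernstein's inequality and because $p_N$ is of order $n^{-1/2}$. So \eqref{eq:KL} tends to zero for Sampford's design. The rejective design minimises \eqref{eq:KL}. By Pinsker's inequality it suffices to treat $\CP$.

Put $x_i=nW_i/(Nm)$ and $o_i=x_i/(1-x_i)$. As a reference law, generate the population, select units independently with probabilities $x_i$, and condition the joint law on $|\mS|=n$. The sampled sizes are then i.i.d.\ from $P$. The other sizes are independent of them, and i.i.d.\ from the law reweighted by $1-x$.

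Write $\pi_i=(1+\eta)x_i$, where $1+\eta=n/\sum_ix_i$. Where $\max_i\pi_i<1$, the true joint law has density
\[
\mathcal R=\frac{\Pr\{\mathrm{Bin}(N,n/N)=n\}}{p_N}\,(1+\eta)^n\prod_{i\notin\mS}(1-\eta o_i)
\]
with respect to the reference law. Under the reference law, let $X_1,X_2,X_3$ be the sums $\sum_{i\in\mS}x_i$, $\sum_{i\notin\mS}x_i$ and $\sum_{i\notin\mS}o_i$, centred and divided by $\sqrt n$. The first two means add up to $n$, and the third equals $n$. With $Y=X_1+X_2$ we get $\sqrt n\,\eta=-Y+o_p(1)$.

In what follows $x=fW/m$, $o=x/(1-x)$, $d=P(1-x)$, $v=\Var_P(x)$ and $r=f/(1-f)$. A Taylor expansion and F.4 give
\[
\mathcal R=\{d(1+r)\}^{1/2}\exp\{YX_3-(1+Po)Y^2/2\}+o_p(1).
\]
The vector $(X_1,X_2,X_3)$ is asymptotically normal, and $X_1$ is independent of $(X_2,X_3)$. The limiting second moments are
\begin{gather*}
\Var X_1=v,\qquad\Var X_2=\omega=P\{x(1-x)\}-rd^2,\\
\Cov(X_2,X_3)=\kappa=1-d(1+r),\qquad\Var X_3=Po-r .
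\end{gather*}
If $f=0$, then $\mathcal R\to1$ in probability and the result follows. If $f>0$, then $\omega>0$. Integrate the limit of $\mathcal R$ over $X_3$ given $X_2$, and then over $X_2$. Since $\omega+d^2(1+r)=d-v$, the result is
\begin{multline*}
\Big\{\frac{d(1+r)}{2\pi\omega}\Big\}^{1/2}\int\exp\Big[-\frac{(1+r)y^2}2-\frac{\{(1-\kappa)y-X_1\}^2}{2\omega}\Big]dy\\
=\Big(\frac d{d-v}\Big)^{1/2}\exp\Big\{-\frac{X_1^2}{2(d-v)}\Big\}.
\end{multline*}
This has mean one, so $\mathcal R$ is uniformly integrable. It can therefore be approximated in $L^1$ by truncations of its limit, which are bounded continuous functions of $(X_1,X_2,X_3)$. Averaging over the unsampled units shows that $\Lambda_n$ equals the last display up to $o_p(1)$. Substitute $X_1=\sqrt v\,\mG_ne+o_p(1)$ and $\rho=v/d$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:est}}
\begin{proof}
Statement (1) and the expansions in (3) follow from contiguity. Asymptotic equicontinuity is covered because it asserts that the modulus of continuity at $\delta_n$ is $o_p(1)$ for every $\delta_n\to0$. The limit laws in (2) and (3) follow from Lemma \ref{lem:lecam}(3), applied along subsequences if necessary.
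\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:trio}}
\begin{proof}
(1) A sample $s$ is drawn when none of its units is ever removed. So on the support of Till\'e's design,
\[
p(s)=\prod_{k=n}^{N-1}\Big(1-\sum_{i\in s}r_{ki}\Big).
\]
Also $\sum_i\pi_ir_{ki}=\sum_i\{\pi_i(k+1)-\pi_i(k)\}\max(\pi_i,t_{k+1})\ge t_{k+1}$. Jensen's inequality gives $E_p\log p(\mS)\le\sum_k\log(1-t_{k+1})$. On the other hand, a change of variable gives
\[
\int_n^N\log(1-t_y)\,dy=\sum_i\int_{\pi_i}^1\frac{\pi_i}{t^2}\log(1-t)\,dt=-\sum_i\mathsf H(\pi_i).
\]
By \eqref{eq:KL},
\[
\KL(p\,\|\,\CP)\le\log p_N+\sum_{k=n}^{N-1}\Big\{\log(1-t_{k+1})-\int_k^{k+1}\log(1-t_y)\,dy\Big\}.
\]

Let $M=\lfloor n/\max_i\pi_i\rfloor$. For $y\le M$ we have $t_y=n/y$. The terms with $k<M$ therefore sum to
\[
-\log\binom Mn+M\,\mathsf H(n/M)=-\log\Pr\{\mathrm{Bin}(M,n/M)=n\}.
\]
Since $\sum_i\pi_i(1-\pi_i)\ge n(1-n/M)$, F.4 shows that this sum plus $\log p_N$ is at most $o(1)$. Each remaining term is at most $\log(1-t_{k+1})-\log(1-t_k)$. These telescope to at most $-\log(1-n/M)$, which proves the bound.

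A bounded divergence implies contiguity, and a vanishing one implies merging in total variation. The other claims thus follow from the result for $\CP$ in the proof of Theorem \ref{thm:rej}.

(2) Choose $w_0>0$ with $p=P(W>w_0)\in(0,1)$. Put $h_i=\one\{W_i>w_0\}$ and $a=E(W_1-w_0)_+/m$, so that $0<a<p$. Condition on the population, and let $t_k$ and $\pi_i(k)$ now be built from the probabilities $1-\pi_i$.

The sum of $(1-\pi_i)h_i/\pi_i(k)$ over the $k$ remaining units is a martingale as $k$ decreases from $N$ to $N-n$. It ends at $\sum_{i\notin\mS}h_i$. The unit $j$ removed in passing to $k$ has $1-\pi_j<t_k$. So the increment is a predictable quantity minus $t_kh_j$. As $t_k\le1$, the design variance of $\sum_{i\in\mS}h_i$ is at most $\sum_kp_k(1-p_k)$, where $p_k$ is the probability that $h_j=1$ at that step. Further, $\sum_kp_k=\sum_i\pi_ih_i=np+o_p(\sqrt n)$, because $f=0$.

Put $\pi_0=nw_0/T$. If $t_k\le1-\pi_0$, then $p_k=1$. This happens whenever $N-k\le\sum_i(\pi_i-\pi_0)_+$, and so for at least $na+o_p(n)$ steps. Concavity, applied to the other steps, bounds the design variance by
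\[
n(1-p)\frac{p-a}{1-a}+o_p(n).
\]
By Fatou's lemma, every limit law of $\mG_n(\one\{W>w_0\}-p)$ under $Q_n$ has second moment strictly below $p(1-p)$. Under $P^n$ the limit is $N(0,p(1-p))$. So $\tv(Q_n,P^n)$ cannot tend to zero along any subsequence.
\end{proof}

\end{document}
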